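\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exam}[defn]{Example}
\newtheorem{remk}[defn]{Remark}
\theoremstyle{plain}
\newtheorem{thrm}[defn]{Theorem}
\newtheorem{lemm}[defn]{Lemma}
\newtheorem{coro}[defn]{Corollary}
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\Lone}{\mathscr{L}^{1}}
\newcommand{\T}[1]{\mathcal{T}_{#1}^{(n)}}

\begin{document}
\title{Markov Lemmas for Integrable Test Functions\\on Abstract Alphabets}
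\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jeon defined typical sets on standard Borel spaces by finitely many integrable test functions. His packing and covering lemmas allow all such functions, but his Markov lemma needs an exponential moment condition, and the general case was left open. This paper settles that case. For the joint typicality encoder with a random codebook and finite mutual information, a Markov lemma is proved for all integrable test functions, provided that the encoder uses a suitably chosen typicality criterion. This criterion can be taken arbitrarily fine, and the error probability vanishes uniformly over typical inputs. The result extends to any finite number of encoders. An example shows that ``suitably chosen'' cannot be replaced by ``sufficiently fine''. The exact range of Jeon's own formulation, which allows a larger class of encoders, is also found. It holds for a test function if and only if that function is bounded by a sum of integrable functions of the two adjacent pairs of the Markov chain and an exponentially integrable function. For every other test function, the error probability can tend to one.
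\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} inner bounds of network information theory rest on the Markov lemma of Berger and Tung~\cite{Berger,Tung}. Suppose that $\mathbf{y}-\mathbf{x}-\mathbf{z}$ is a Markov chain and that $(x^n,y^n)$ is jointly typical. An encoder sees only $x^n$, and picks a codeword $\mathbf{z}^n$ that is jointly typical with it. The lemma asserts that the whole triple is then typical with high probability. The difficulty is that the chosen codeword is not the output of a memoryless channel. On finite alphabets its distribution is at most $2^{\epsilon n}$ times that of such an output, and this factor is harmless because atypical outputs are exponentially unlikely~\cite[Lemma 12.1]{ElGamalKim}. On infinite alphabets, with unbounded cost or distortion functions, they need not be.

The lemma has been extended in several ways. Han and Kobayashi~\cite{HanKobayashi} treated many encoders on finite alphabets, and Oohama~\cite{Oohama} treated Gaussian sources. On countable alphabets, Ho~\cite{Ho} proved a version for unified typicality under a second moment condition, with the third sequence drawn from a memoryless channel. Piantanida, Rey Vega and Hero~\cite{Piantanida} gave sufficient conditions for countable sources when the descriptions are not drawn from product measures. Mitran's Markov lemma~\cite{Mitran} applies to Polish alphabets and bounded continuous test functions. Other notions of typicality for general alphabets appear in~\cite{Raginsky,Liu}.

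The closest work is that of Jeon~\cite{Jeon}, who allows arbitrary integrable test functions. He proves conditional typicality, joint typicality, packing and covering lemmas in that generality. His Markov lemma, however, is restricted to \emph{log-exponential} test functions, and he leaves open whether it holds for all integrable ones~\cite[Section VI]{Jeon}. One can avoid the question by changing the encoder, for instance to the likelihood encoder~\cite{Song} or to the Poisson construction of Li and Anantharam~\cite{LiAnantharam}. The latter already gives Berger--Tung coding on Polish alphabets. Our subject is the Markov lemma itself, and we claim no new rate region.

This paper answers Jeon's question in three parts. All alphabets are standard Borel.
\begin{enumerate}
\item Jeon's formulation covers every encoder whose output distribution is within a factor $2^{\epsilon n}$ of the memoryless one. We show that it holds for a test function $g$ exactly when
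\[
|g(x,y,z)|\le a(x,y)+b(x,z)+h(x,y,z)
\]
almost everywhere, with $a,b$ integrable and $h$ exponentially integrable (Theorem~\ref{thm:range}). For any other $g$, some such encoder fails with probability tending to one.
\item For the joint typicality encoder with a random codebook and finite mutual information, the Markov lemma holds for \emph{every} integrable test function, if the encoder's criterion is chosen suitably (Theorem~\ref{thm:main}). The criterion can be made finer than any prescribed one, so it is compatible with the packing and covering lemmas. No rate of convergence is asserted. This is our main result, and it iterates to any finite number of encoders (Theorem~\ref{thm:many}).
\item The choice of criterion matters. There is an integrable test function for which the same encoder fails under arbitrarily fine criteria (Theorem~\ref{thm:counter}).
\end{enumerate}

The proof of the main result uses exponential tilting. That conditioning on an empirical average produces a tilted distribution is the Gibbs conditioning principle~\cite{Csiszar}; see~\cite{DemboKontoyiannis} for its role in random coding. We use the principle in reverse. We first design a channel with good moments, and then add one test function to the criterion so that this channel is exactly the tilt, for all typical inputs at once. The codeword then has bounded density with respect to that channel on each of two complementary sets of coordinates. This is enough for a law of large numbers under first moments.

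Section II recalls typical sets. Section III strengthens the conditional typicality lemma. Section IV determines the range of Jeon's Markov lemma, and Section V proves the main result. Section VI applies it to several encoders. Section VII contains the counterexample.

\section{Definition of Typical Sets}
We follow the notation of~\cite{Jeon}. All spaces are standard Borel, all functions are measurable, and logarithms are to base $2$. We write $\Delta(X)$ for the probability measures on $X$, and $\cK(X;Y)$ for the probability kernels from $X$ to $Y$. For $\mu\in\Delta(X)$ and $\kappa\in\cK(X;Y)$, the joint distribution on $X\times Y$ is $\mu\kappa$, and $\kappa^n(x^n):=\prod_{j=1}^n\kappa(x_j)$. We put $t^+:=\max\{t,0\}$.

\begin{defn}[Typical sets~\cite{Jeon}]
A \emph{$\mu$-typicality criterion}, or \emph{$\mu$-criterion}, is a triple $\cU=(\sF;\epsilon;N)$. Here $\sF\subseteq\Lone(\mu)$ is a finite set of \emph{test functions}, $\epsilon>0$, and $N$ is $\mu$-null. Its typical set is
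\[
\T{\cU}:=\Big\{x^n\in(X\setminus N)^n:\Big|\frac1n\sum_{j=1}^nf(x_j)-\int f\,d\mu\Big|\le\epsilon\ \text{ for all }f\in\sF\Big\}.
\]
We write $(\sF;\epsilon;N)\le(\sF';\epsilon';N')$, and call the first criterion \emph{finer}, if $\sF\supseteq\sF'$, $\epsilon\le\epsilon'$ and $N\supseteq N'$. For a criterion $\cV$ on $X\times Y$, the section of $\T{\cV}$ at $x^n$ is denoted by $\T{\cV}(x^n)$.
\end{defn}

\begin{remk}
We use the following conventions.
\begin{enumerate}
\item To \emph{add $f$ with tolerance $\eta$} to $(\sF;\epsilon;N)$ means to add $\epsilon f/\eta$ to $\sF$. This gives a finer criterion, and imposes exactly the extra condition that the sample average of $f$ be within $\eta$ of its mean.
\item A test function that is defined and finite only almost everywhere is set to zero on the exceptional set, and that set is added to $N$.
\item Finitely many criteria have a common refinement. A criterion can be pulled back along a measure-preserving map, by composing its test functions with the map and taking the preimage of $N$. The new typical set is the letterwise preimage of the old one. In particular, a $\mu\kappa$-criterion can be refined to force $x^n\in\T{\cU}$, for any given $\mu$-criterion $\cU$.
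\end{enumerate}
\end{remk}

\section{Basic Properties}
The conditional typicality lemma of~\cite[Section III]{Jeon} gives probability $1-\delta$ for general test functions, with an input criterion that depends on $\delta$. We need a version in which the probability tends to one, and in which the output letters may be dependent.

\begin{defn}[Domination in two parts]
Let $\rho\in\Delta(Y^n)$ and $C\ge1$. We say that $\rho$ is \emph{$C$-dominated in two parts} by $\kappa^n(x^n)$ if $\{1,\dots,n\}$ has a partition into sets $J_1,J_2$ such that, for $s=1,2$, the marginal of $\rho$ on $Y^{J_s}$ is at most $C\prod_{j\in J_s}\kappa(x_j)$.
\end{defn}

\begin{thrm}[Conditional typicality lemma]\label{thm:ctl}
Let $\mu\in\Delta(X)$ and $\kappa\in\cK(X;Y)$. For every $\mu\kappa$-criterion $\cV$ there are a $\mu$-criterion $\cU$ and numbers $\delta_n\to0$ such that
\[
\rho\big(\T{\cV}(x^n)\big)\ge1-C\delta_n
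\]
whenever $x^n\in\T{\cU}$ and $\rho$ is $C$-dominated in two parts by $\kappa^n(x^n)$. In particular,
\[
\lim_{n\to\infty}\inf_{x^n\in\T{\cU}}\kappa^n\big(\T{\cV}(x^n)\big|x^n\big)=1.
\]
\end{thrm}

\begin{IEEEproof}
Let $\cV=(\sG;\epsilon;K)$. By de la Vall\'ee Poussin's theorem there is an increasing function $\Phi$, with $\Phi(t)\ge t$ and $\Phi(t)/t\to\infty$, such that $\Phi(|g|)\in\Lone(\mu\kappa)$ for all $g\in\sG$. Let $\cU$ consist of the functions
\[
\bar g(x):=\int g(x,y)\,d\kappa(y|x)\quad\text{and}\quad x\mapsto\int\Phi(|g(x,y)|)\,d\kappa(y|x),\qquad g\in\sG,
\]
with tolerance $\epsilon/2$. Let its null set contain every $x$ at which the section of $K$ has positive $\kappa(x)$-measure.

There is a constant $M$ such that $\sum_j\int\Phi(|g(x_j,y)|)\,d\kappa(y|x_j)\le Mn$ for all $g\in\sG$ and $x^n\in\T{\cU}$. By Lemma~\ref{lem:wlln}, each event
\[
\Big|\sum_{j\in J_s}\big(g(x_j,y_j)-\bar g(x_j)\big)\Big|>\frac{\epsilon n}{4}
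\]
has $\kappa^n(x^n)$-probability at most some $\delta_n'\to0$, which does not depend on $x^n$ or $J_s$. The event involves only the coordinates in $J_s$, so its $\rho$-probability is at most $C\delta_n'$. Likewise, $\rho$-almost surely no $(x_j,y_j)$ lies in $K$. Outside all these events, $y^n\in\T{\cV}(x^n)$. Take $\delta_n:=2|\sG|\delta'_n$.
\end{IEEEproof}

\section{Markov Lemma for Dominated Kernels}
From now on $\mu\in\Delta(X)$, $\kappa\in\cK(X;Y)$, $\lambda\in\cK(X;Z)$, and
\[
P:=\mu(\kappa\times\lambda)
\]
is the distribution of the Markov chain $\mathbf y-\mathbf x-\mathbf z$. The letters $\cU,\cV,\cS,\cW$ denote criteria for $\mu$, $\mu\kappa$, $\mu\lambda$, $P$, respectively, unless stated otherwise. The next definition is the hypothesis of Jeon's Markov lemma.

\begin{defn}[Dominated families]
A family of kernels $\lambda_{\cS}^{(n)}\in\cK(X^n;Z^n)$, indexed by $n$ and $\cS$, is \emph{dominated} if for every $\epsilon>0$ there is $\cS_0$ with the following property. For each $\cS\le\cS_0$ there is $\cU$ such that, for all sufficiently large $n$,
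\[
\lambda_{\cS}^{(n)}(E|x^n)\le2^{\epsilon n}\lambda^n(E|x^n)
\]
for all $x^n\in\T{\cU}$ and all measurable $E\subseteq\T{\cS}(x^n)$.
\end{defn}

\begin{defn}[Tame test functions]
A function $g\in\Lone(P)$ is \emph{tame} if there are nonnegative functions $a\in\Lone(\mu\kappa)$, $b\in\Lone(\mu\lambda)$ and $h$, with $\int2^{\delta h}\,dP<\infty$ for some $\delta>0$, such that
\begin{equation}\label{eq:tame}
|g(x,y,z)|\le a(x,y)+b(x,z)+h(x,y,z)\qquad P\text{-almost everywhere.}
\end{equation}
\end{defn}

\begin{exam}
Jeon's log-exponential condition says that $a:=\delta^{-1}\log\int2^{\delta|g|}\,d\lambda$ belongs to $\Lone(\mu\kappa)$ for some $\delta>0$. Such a function is tame, with $b=0$ and $h=(|g|-a)^+$. On Euclidean alphabets, every function of polynomial growth of degree $d$ is tame if $P$ has finite $d$th moments. Such functions need not be log-exponential, even if $P$ is Gaussian.
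\end{exam}

\begin{exam}
Let $X$ be a point and let $\mathbf y,\mathbf z$ be independent and uniform on $[0,1]$. The function $g=(\log|y-z|)^2$ has moments of all orders, but is not tame. Indeed, its integral over $\{|y-z|\le t\}$ is at least $t(\log t)^2$. As $t\to0$, the integral of $a+b$ over this set is $O(t)$, and that of $h$ is $O(t\log(1/t))$ by Jensen's inequality.
\end{exam}

\begin{thrm}[Exact range of the dominated Markov lemma]\label{thm:range}
Fix a $P$-criterion $\cW$. For a dominated family, put
\[
e_n(\cS,\cV):=\sup_{(x^n,y^n)\in\T{\cV}}\lambda_{\cS}^{(n)}\Big(\T{\cS}(x^n)\setminus\T{\cW}(x^n,y^n)\Big|x^n\Big).
\]
\begin{enumerate}
\item Suppose that all test functions of $\cW$ are tame. Then for every dominated family there are $\cS_0$ and $c>0$ such that each $\cS\le\cS_0$ admits a $\cV$ with $e_n(\cS,\cV)\le2^{-cn}$ for all sufficiently large $n$.
\item Suppose that some test function of $\cW$ is not tame. Then there is a dominated family for which $e_n(\cS,\cV)\to1$ for every $\cS$ and every $\cV$.
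\end{enumerate}
\end{thrm}

The first part extends Jeon's truncation argument by the term $b$. The second shows that no further extension exists, even if one gives up exponential decay. For the necessity of exponential moments in Sanov's theorem, where there are no constraints on marginals, see Schied~\cite{Schied}.

\begin{IEEEproof}[Proof of part 1]
We first find $\cS_1$, $\cV_1$ and $c_1>0$ such that, for large $n$,
\begin{equation}\label{eq:exp}
\sup_{(x^n,y^n)\in\T{\cV_1}}\lambda^n\Big(\T{\cS_1}(x^n)\setminus\T{\cW}(x^n,y^n)\Big|x^n\Big)\le2^{-c_1n}.
\end{equation}
By a union bound we may take $\cW=(\{g\};\epsilon;K)$. Enlarge $K$ so that \eqref{eq:tame} holds outside it, and put $\eta:=\epsilon/10$. Let $g_k$ be $g$ clipped to $[-3k,3k]$. Outside $K$,
\[
|g-g_k|\le(a-k)^++(b-k)^++(h-k)^+.
\]
Let $H_k(x,y):=\delta^{-1}\log\int2^{\delta(h-k)^+}d\lambda(z|x)\ge0$. By Jensen's inequality and dominated convergence, $\int H_k\,d\mu\kappa\to0$. Fix $k$ so that each of $(a-k)^+$, $(b-k)^+$, $H_k$ and $|g-g_k|$ has mean at most $\eta$.

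Let $\cS_1$ consist of $(b-k)^+$, and let $\cV_1$ consist of $(a-k)^+$, $H_k$ and $\int g_k\,d\lambda$, all with tolerance $\eta$. Let the null set of $\cV_1$ contain the pairs $(x,y)$ at which the section of $K$ has positive $\lambda(x)$-measure.

Fix $(x^n,y^n)\in\T{\cV_1}$ and draw $z^n$ from $\lambda^n(x^n)$. By Hoeffding's inequality~\cite{Hoeffding}, the sample average of $g_k$ is within $2\eta$ of $\int g_k\,dP$, except with probability $2e^{-n\eta^2/(18k^2)}$. By Markov's inequality, the sample average of $(h-k)^+$ is at most $3\eta$, except with probability
\[
2^{-3\delta\eta n}\,2^{\delta\sum_jH_k(x_j,y_j)}\le2^{-\delta\eta n}.
\]
If also $z^n\in\T{\cS_1}(x^n)$, the sample averages of $(a-k)^+$ and $(b-k)^+$ are at most $2\eta$ each. The sample average of $g$ is then within $(2+3+2+2+1)\eta=\epsilon$ of its mean. This proves \eqref{eq:exp}.

Now apply the definition of a dominated family with exponent $c:=c_1/2$, and refine the resulting $\cS_0$ so that $\cS_0\le\cS_1$. For $\cS\le\cS_0$ take the corresponding $\cU$, and choose $\cV\le\cV_1$ that forces $x^n\in\T{\cU}$. Then $e_n(\cS,\cV)\le2^{cn}2^{-c_1n}=2^{-cn}$ for large $n$.
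\end{IEEEproof}

\begin{IEEEproof}[Proof of part 2]
Let $g$ be a test function of $\cW$ that is not tame, and let $\epsilon$ be the tolerance of $\cW$.

\textbf{(An infinite exponential moment)} After replacing $g$ by $-g$ if necessary, we have
\begin{equation}\label{eq:infinite}
\int\log\Big[\int2^{\delta(g-b)}\,d\lambda\Big]d\mu\kappa=+\infty\qquad\text{for all $\delta>0$ and all $0\le b\in\Lone(\mu\lambda)$.}
\end{equation}
Indeed, the outer integrand has an integrable lower bound by Jensen's inequality. If the integral is finite, then $a:=\delta^{-1}\log\int2^{\delta(g-b)}d\lambda$ is integrable. Moreover $h:=(g-a-b)^+$ satisfies $\int2^{\delta h}dP\le2$, and $g^+\le|a|+b+h$. If this happened for both $g$ and $-g$, then $g$ would be tame.

\textbf{(A perturbation of $P$)} Fix $\cS=(\sF;\eta;N)$. Put
\[
b:=\frac{4\epsilon}{\eta}\sum_{f\in\sF}\Big|f-\int f\,d\mu\lambda\Big|,\qquad\delta:=\frac{\eta}{8\epsilon},\qquad u:=\delta(g-b).
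\]
For $k\ge1$ let $M_k(x,y):=\int2^{\min\{u,k\}}d\lambda$. Define $p_0:=2^{\min\{u,k\}}/M_k$ where $M_k\ge1$, and $p_0:=1$ elsewhere. Then $0<p_0\le2^k$, $\int p_0\,d\lambda=1$ for every $(x,y)$, and
\[
\int(u-\log p_0)p_0\,dP\ge\int(\log M_k)^+\,d\mu\kappa-\int|u|\,dP.
\]
The right side tends to infinity by \eqref{eq:infinite} and monotone convergence. So we can fix $k$ with
\[
G:=\int g\,(p_0-1)\,dP\ge2\epsilon+\int bp_0\,dP+\frac1\delta\int p_0\log p_0\,dP.
\]
The last two terms are nonnegative. Let $s:=2\epsilon/G\le1$ and $p:=1-s+sp_0$. Using the convexity of $t\log t$ for the third relation, we get
\begin{equation}\label{eq:perturb}
\int g\,(p-1)\,dP=2\epsilon,\qquad\Big|\int f\,(p-1)\,dP\Big|\le\frac\eta2\quad(f\in\sF),\qquad\int p\log p\,dP\le\frac\eta4.
\end{equation}

\textbf{(Time sharing)} The density $p$ depends on $y$, which the kernels may not see. We replace this dependence by a dependence on time. There is a measurable $\psi:X\times[0,1)\to Y$ such that $\psi(x,\cdot)$ carries the uniform distribution to $\kappa(x)$~\cite[Lemma 3.22]{Kallenberg}. Let $m$ be a power of two, and split $[0,1)$ into equal intervals $I_1,\dots,I_m$. Let $\kappa_r(x)$ be the image under $\psi(x,\cdot)$ of the uniform distribution on $I_r$, and set
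\[
p_r(x,z):=m\int_{I_r}p(x,\psi(x,v),z)\,dv,\qquad d\lambda_r(z|x):=p_r(x,z)\,d\lambda(z|x),\qquad P_r:=\mu(\kappa_r\times\lambda_r)
\]
for $r=1,\dots,m$. Each $P_r$ is at most a constant times $P$. The mixture $\bar P:=m^{-1}\sum_rP_r$ has $(X,Y)$-marginal $\mu\kappa$, and has the same $(X,Z)$-marginal as $p\,dP$. Jensen's inequality gives $m^{-1}\sum_r\int\log p_r\,dP_r\le\eta/4$.

The function equal to $p_r(x,z)$ for $v\in I_r$ is a dyadic conditional expectation of $p(x,\psi(x,v),z)$. It converges to the latter boundedly and almost everywhere as $m\to\infty$. Hence $\int g\,d\bar P\to\int gp\,dP$. By \eqref{eq:perturb} we can fix $m$ with $\int g\,d\bar P>\int g\,dP+\epsilon$.

\textbf{(The kernels)} Let $r(j)\in\{1,\dots,m\}$ be congruent to $j$ modulo $m$. Put $\pi_n(x^n):=\prod_j\lambda_{r(j)}(x_j)$ and
\[
A_n(x^n):=\Big\{z^n:\sum_j\log p_{r(j)}(x_j,z_j)\le\eta n/2\Big\}.
\]
Define
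\[
\lambda_{\cS}^{(n)}(E|x^n):=\pi_n\big(E\cap A_n(x^n)\big|x^n\big)+\pi_n\big(Z^n\setminus A_n(x^n)\big|x^n\big)\,\lambda^n(E|x^n).
\]
This is at most $(2^{\eta n/2}+1)\lambda^n(E|x^n)$. Since $\eta$ is the tolerance of $\cS$, the family so obtained is dominated.

Let $\cV$ be arbitrary, and draw independent triples $(\mathbf x_j,\mathbf y_j,\mathbf z_j)$ from $P_{r(j)}$. Apply the weak law of large numbers in each residue class. With probability tending to one,
\[
(\mathbf x^n,\mathbf y^n)\in\T{\cV}\quad\text{and}\quad\mathbf z^n\in\big(A_n(\mathbf x^n)\cap\T{\cS}(\mathbf x^n)\big)\setminus\T{\cW}(\mathbf x^n,\mathbf y^n).
\]
Given $(\mathbf x^n,\mathbf y^n)$, the distribution of $\mathbf z^n$ is $\pi_n(\mathbf x^n)$. So this probability is at most $e_n(\cS,\cV)$.
\end{IEEEproof}

The chains for which Jeon's formulation needs no restriction at all are rather special.

\begin{coro}
Every function in $\Lone(P)$ is tame if and only if there is $c>0$ such that
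\[
\max\{\kappa(\{y\}|x),\lambda(\{z\}|x)\}\ge c\qquad P\text{-almost everywhere.}
\]
\end{coro}

\begin{IEEEproof}
If such a $c$ exists, then $c|g|\le\int|g|\,d\lambda+\int|g|\,d\kappa$ almost everywhere, so $g$ is tame.

Otherwise, take refining sequences of finite partitions of $Y$ and $Z$ that separate points. The mass of the cell containing a point decreases to the mass of that point. So for each $k$ there are cells $B_k\subseteq Y$ and $C_k\subseteq Z$ such that
\[
A_k:=\{x:\kappa(B_k|x)<4^{-k},\ \lambda(C_k|x)<4^{-k}\}\times B_k\times C_k
\]
has positive measure. The function $g:=\sum_k2^{-k}\Ind_{A_k}/P(A_k)$ is integrable, and $\int_{A_k}g\,dP\ge2^{-k}$. For any $a,b,h$ as in the definition of tameness, $\int_{A_k}(a+b+h)\,dP\le4^{-k}(\|a\|_1+\|b\|_1+\|h\|_2)$. Hence $g$ is not tame.
\end{IEEEproof}

\section{Markov Lemma for the Typicality Encoder}
To get beyond tame functions we must use more about the encoder than domination. Let $\nu\in\cK(X;Z)$ be the kernel from which codeword letters are drawn, and assume that
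\[
D:=D(\mu\lambda\|\mu\nu)<\infty.
\]
Usually $\nu(x)$ is the $Z$-marginal of $\mu\lambda$ for every $x$, and then $D=I(\mathbf x;\mathbf z)$.

\begin{defn}[Selection kernels]
For a $\mu\lambda$-criterion $\cS$, define
\[
\rho_{\cS}^{(n)}(E|x^n):=\frac{\nu^n\big(E\cap\T{\cS}(x^n)\big|x^n\big)}{\nu^n\big(\T{\cS}(x^n)\big|x^n\big)}.
\]
If the denominator vanishes, put $\rho_{\cS}^{(n)}(x^n):=\lambda^n(x^n)$.
\end{defn}

Suppose that codewords are drawn independently from $\nu^n(x^n)$. Given that at least one lies in $\T{\cS}(x^n)$, the first that does has distribution $\rho_{\cS}^{(n)}(x^n)$.

\begin{thrm}[Markov lemma for integrable test functions]\label{thm:main}
Assume $D<\infty$. For every $P$-criterion $\cW$, every $\mu\lambda$-criterion $\cS_0$ and every $\gamma>0$, there are a $\mu\lambda$-criterion $\cS\le\cS_0$ and a $\mu\kappa$-criterion $\cV$ such that
\begin{equation}\label{eq:markov}
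\lim_{n\to\infty}\ \inf_{(x^n,y^n)\in\T{\cV}}\rho_{\cS}^{(n)}\Big(\T{\cW}(x^n,y^n)\Big|x^n\Big)=1,
\end{equation}
and, for all sufficiently large $n$,
\begin{equation}\label{eq:cover}
\inf_{(x^n,y^n)\in\T{\cV}}\nu^n\big(\T{\cS}(x^n)\big|x^n\big)\ge2^{-n(D+\gamma)}.
\end{equation}
\end{thrm}

The criterion $\cS$ does not depend on $n$, and it tests only the pair $(x^n,z^n)$. By \eqref{eq:cover}, it costs nothing in rate.

We first fix some notation. Let $r$ be a finite version of $d\mu\lambda/d\mu\nu$. For $\mu$-almost every $x$, the function $r(x,\cdot)$ is a density of $\lambda(x)$ with respect to $\nu(x)$~\cite[Appendix]{Jeon}. Let $N_0$ be the $\mu\lambda$-null set of pairs $(x,z)$ for which $x$ is exceptional or $r(x,z)=0$. Put $\imath:=\log r$ outside $N_0$, and $\imath:=0$ on $N_0$. Then $\imath\in\Lone(\mu\lambda)$, its mean is $D$, and
\begin{equation}\label{eq:density}
d\nu(z|x)=2^{-\imath(x,z)}\,d\lambda(z|x)\qquad\text{outside }N_0.
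\end{equation}
Write $\bar\imath(x):=\int\imath(x,z)\,d\lambda(z|x)$. The next lemma constructs the channel that the encoder will imitate.

\begin{lemm}[Tilting lemma]\label{lem:tilt}
Suppose that $\int|\imath-\bar\imath|\,d\mu\lambda>0$. Let $\sH\subseteq\Lone(\mu\lambda)$ be finite and let $\eta>0$. Then there are a kernel $q\in\cK(X;Z)$, a function $F\in\Lone(\mu\lambda)$ and a constant $M$ with the following properties.
\begin{enumerate}
\item Each $f\in\sH$ is $\mu q$-integrable, and $|\int f\,d\mu q-\int f\,d\mu\lambda|\le\eta$.
\item For $\mu$-almost every $x$, the measure $q(x)$ is a positive multiple of $2^{F(x,z)-\imath(x,z)}\,d\lambda(z|x)$.
\item For $\mu$-almost every $x$, $\int F\,dq(z|x)=0$ and $\int|F|^3\,dq(z|x)\le M$.
\item $\beta:=\int F\,d\mu\lambda>0$.
\end{enumerate}
\end{lemm}

The bound on third moments is uniform in $x$, although only a first moment of $\imath$ is assumed.

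\begin{IEEEproof}
Put $b:=1+|\imath|+\sum_{f\in\sH}|f|$ and $B(x):=\int b\,d\lambda(z|x)$. On the null set where $B=\infty$ we take $q=\lambda$ and $F=0$, and we ignore that set below.

\textbf{(A bounded tilt)} Let $\sigma:=\operatorname{sgn}(\imath-\bar\imath)$ and $\phi:=\frac12(\int\sigma\,d\lambda-\sigma)$. Then $|\phi|\le1$, $\int\phi\,d\lambda(z|x)=0$, and
\[
\alpha:=-\int\phi\,\imath\,d\mu\lambda=\frac12\int|\imath-\bar\imath|\,d\mu\lambda>0.
\]
For $0<t\le1/2$ let $w:=1+t\phi$. Since $|\log w|\le2t$,
\[
\Gamma:=\int(\imath+\log w)(1-w)\,d\mu\lambda\ge t\alpha-2t^2.
\]
Fix $t$ so small that $\Gamma>0$ and $t\int b\,d\mu\lambda\le\eta/2$.

\textbf{(A localized channel)} Let $J:=\lfloor\imath\rfloor$, and let $u_m:=2^{-|J-m|}$ for $m\in\Z$. Pointwise, $\sum_mu_m=3$ and $\sum_m|J-m|^3u_m=52$. Hence, for each $x$,
\[
\sum_m\int u_m\Big(\frac bB+|J-m|^3\Big)d\lambda=55<19\sum_m\int u_m\,d\lambda.
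\]
So some integer $m$ satisfies $\int u_m(b/B+|J-m|^3)\,d\lambda\le19\int u_m\,d\lambda$. Let $m(x)$ be the first one in a fixed enumeration of $\Z$; this choice is measurable. With $w_*:=u_{m(x)}/\int u_{m(x)}\,d\lambda$, we have
\begin{equation}\label{eq:local}
\int bw_*\,d\lambda\le19B,\qquad\int|J-m(x)|^3w_*\,d\lambda\le19.
\end{equation}
Since $|J|\le b$ and $B\ge1$, it follows that $|m(x)|\le19B+19^{1/3}\le22B$.

\textbf{(Combining the two)} For $k\ge1$ define
\[
v_k:=\begin{cases}w\,2^{-|\imath|/k}&\text{if }B(x)\le k,\\u_{m(x)}&\text{if }B(x)>k,\end{cases}\qquad w_k:=\frac{v_k}{\int v_k\,d\lambda},\qquad dq_k:=w_k\,d\lambda,
\]
and
\[
\ell_k:=\imath+\log v_k,\qquad F_k:=\ell_k-\int\ell_k\,dq_k(z|x).
\]

If $B(x)\le k$, Jensen's inequality gives $\int v_k\,d\lambda\ge\frac12\,2^{-B/k}\ge\frac14$. Thus $w_k\le6\cdot2^{-|\imath|/k}$. Also $|\ell_k|\le2|\imath|+1$, so
\[
\int|\ell_k|^3\,dq_k\le6\sup_{s\ge0}\,(2s+1)^32^{-s/k}<\infty.
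\]
If $B(x)>k$, then $|\ell_k-m(x)|\le2|J-m(x)|+1$, and \eqref{eq:local} bounds $\int|\ell_k-m(x)|^3\,dq_k$ by an absolute constant. Centering multiplies these bounds by at most $8$. So $(q_k,F_k)$ satisfies property 3 for each $k$. It satisfies property 2 by construction.

For every $k$ we have
\[
w_k\le6+w_*,\qquad|\ell_k|\le2b+22B,
\]
and $(b+B)(1+w_*)\in\Lone(\mu\lambda)$ by \eqref{eq:local}. In particular $F_k\in\Lone(\mu\lambda)$ and $\sH\subseteq\Lone(\mu q_k)$. As $k\to\infty$, we have $w_k\to w$ and $\ell_k\to\imath+\log w$ pointwise. Dominated convergence gives
\[
\int f\,d\mu q_k\to\int fw\,d\mu\lambda\quad(f\in\sH),\qquad\int F_k\,d\mu\lambda=\int\ell_k(1-w_k)\,d\mu\lambda\to\Gamma>0.
\]
The first limit is within $\eta/2$ of $\int f\,d\mu\lambda$. So properties 1 and 4 hold for a sufficiently large $k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Refine $\cS_0$ by adding $\imath$ with tolerance $\gamma/2$, and by adding $N_0$ to its null set. Write $\cS_0=(\sF;\epsilon_0;N)$ and $\cW=(\sG;\epsilon;K)$. Put $\eta:=\frac12\min\{\epsilon_0,\epsilon\}$. Assume first that $\int|\imath-\bar\imath|\,d\mu\lambda>0$.

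\textbf{(Choice of $\cS$)} Let $\sH$ consist of $\sF$ and the functions
\[
(x,z)\mapsto\int g(x,y,z)\,d\kappa(y|x),\qquad(x,z)\mapsto\int|g(x,y,z)|\,d\kappa(y|x),\qquad g\in\sG.
\]
Take $q,F,M,\beta$ from Lemma~\ref{lem:tilt}. Let $\cS$ be $\cS_0$ with $F$ added, with tolerance equal to its mean $\beta$. The added condition is then
\begin{equation}\label{eq:window}
0\le\sum_{j=1}^nF(x_j,z_j)\le2\beta n.
\end{equation}
Let $A_n(x^n)$ be the set of $z^n$ that satisfy \eqref{eq:window} and have no $(x_j,z_j)$ in $N_0$. Thus $\T{\cS}(x^n)=\T{\cS_0}(x^n)\cap A_n(x^n)$.

\textbf{(Choice of $\cV$)} Let $Q:=\mu(\kappa\times q)$. By property 2, $Q\ll P$. By property 1, each function in $\sF\cup\sG$ is $Q$-integrable, and its means under $P$ and $Q$ differ by at most $\eta$. Consider the $Q$-criterion
\[
\cW':=\big(\sF\cup\sG;\ \eta;\ K\cup\{(x,y,z):(x,z)\in N\}\big).
\]
By the triangle inequality,
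\begin{equation}\label{eq:incl}
\T{\cW'}(x^n,y^n)\subseteq\T{\cW}(x^n,y^n)\cap\T{\cS_0}(x^n).
\end{equation}
Apply Theorem~\ref{thm:ctl} to the input distribution $\mu\kappa$, the kernel $q$ and the criterion $\cW'$. We obtain a $\mu\kappa$-criterion $\cV$ and numbers $\delta_n\to0$.

The function $x\mapsto\int F^2\,dq(z|x)$ is essentially bounded by property 3. Its mean is positive, because $F$ is not almost everywhere zero and $\mu q$ is equivalent to $\mu\lambda$. Call this mean $2\sigma^2$, and add the function to $\cV$ with tolerance $\sigma^2$. Also exclude from $\cV$ the exceptional points $x$ in properties 2 and 3 and in the definition of $N_0$.

\textbf{(The selected codeword)} Fix $(x^n,y^n)\in\T{\cV}$. Under $q^n(x^n)$, the variables $\xi_j:=F(x_j,z_j)$ are independent and centered, with
\[
\E|\xi_j|^3\le M,\qquad\sum_j\E\xi_j^2\ge\sigma^2n.
\]
By \eqref{eq:density} and property 2, the measure $\nu(x_j)$ is, outside $N_0$, a positive multiple of $2^{-F(x_j,z)}\,dq(z|x_j)$. Therefore $\nu^n(x^n)$ conditioned on $A_n(x^n)$ is the measure $\rho'$ given by
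\[
\frac{d\rho'}{dq^n(x^n)}=\frac{\Psi_n(\sum_j\xi_j)}{\E\Psi_n(\sum_j\xi_j)},\qquad\Psi_n(s):=2^{-s}\,\Ind_{[0,2\beta n]}(s).
\]
Apply Lemma~\ref{lem:walk}. For $n\ge n_0$ it shows that the denominator is positive, and it provides a partition $J_1,J_2$. The marginal of $\rho'$ on $Z^{J_1}$ has density
\[
\frac{\E\Psi_n(t+\sum_{j\in J_2}\xi_j)}{\E\Psi_n(\sum_j\xi_j)}\le C,\qquad\text{where }t=\sum_{j\in J_1}F(x_j,z_j),
\]
and the same holds with $J_1,J_2$ exchanged. So $\rho'$ is $C$-dominated in two parts by $q^n(x^n)$. Here $C$ and $n_0$ depend only on $M,\sigma,\beta$. Theorem~\ref{thm:ctl} now gives
\[
\rho'\big(\T{\cW'}(x^n,y^n)\big)\ge1-C\delta_n.
\]
The measure $\rho_{\cS}^{(n)}(x^n)$ is $\rho'$ conditioned on $\T{\cS_0}(x^n)$. By \eqref{eq:incl}, it gives $\T{\cW}(x^n,y^n)$ probability at least $1-C\delta_n$. This proves \eqref{eq:markov}.

\textbf{(The remaining case)} Suppose that $\imath=\bar\imath$ almost everywhere. Take $\cS=\cS_0$ and $q=\lambda$, and define $A_n(x^n)$ without \eqref{eq:window}. By \eqref{eq:density}, $\nu^n(x^n)$ conditioned on $A_n(x^n)$ equals $\lambda^n(x^n)$, once a null set of letters $x$ is excluded. So \eqref{eq:incl} and Theorem~\ref{thm:ctl} give \eqref{eq:markov} directly, with $C=1$.

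\textbf{(The covering bound)} By Theorem~\ref{thm:ctl}, we can refine $\cV$ so that $\lambda^n(\T{\cS}(x^n)|x^n)\ge1/2$ on $\T{\cV}$ for large $n$. On $\T{\cS}$ we have $\sum_j\imath(x_j,z_j)\le n(D+\gamma/2)$. So \eqref{eq:density} gives $\nu^n(\T{\cS}(x^n)|x^n)\ge\frac12\,2^{-n(D+\gamma/2)}$, which implies \eqref{eq:cover}.
\end{IEEEproof}

\begin{remk}\label{rem:rate}\
\begin{enumerate}
\item The selection kernels form a dominated family. Indeed, for $\cS\le(\{\imath\};\gamma;N_0)$, \eqref{eq:density} and Theorem~\ref{thm:ctl} give $\rho_{\cS}^{(n)}(x^n)\le2^{2\gamma n+1}\lambda^n(x^n)$ on a suitable $\T{\cU}$, for large $n$.
\item The convergence in \eqref{eq:markov} cannot be exponential in general. For $\nu=\lambda$, exponential convergence would imply \eqref{eq:exp}, and hence the conclusion of part 1 of Theorem~\ref{thm:range}. By part 2, all test functions of $\cW$ would then be tame.
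\end{enumerate}
\end{remk}

\section{Applications to Coding Problems}
Theorem~\ref{thm:main} accepts an arbitrary criterion $\cW$ and is uniform over typical inputs. So the criterion $\cV$ that it returns can be fed back into it. This gives a covering lemma for several encoders, each of which sees only part of the data.

Let $P_0\in\Delta(X_0)$ be a source distribution. For $l=1,\dots,L$, let $Y_l:=X_0\times Z_1\times\dots\times Z_{l-1}$, let $\pi_l:Y_l\to X_l$ be measurable, and let $\lambda_l\in\cK(X_l;Z_l)$. Define $P_l\in\Delta(Y_l\times Z_l)$ by drawing $\mathbf y$ from $P_{l-1}$ and then $\mathbf z_l$ from $\lambda_l(\pi_l(\mathbf y))$. Let $\nu_l$ be the distribution of $\mathbf z_l$, and put $I_l:=I(\pi_l(\mathbf y);\mathbf z_l)$.

Encoder $l$ has $\lceil2^{nR_l}\rceil$ codewords drawn from $\nu_l^n$, and all codewords of all encoders are independent. It observes the letterwise image under $\pi_l$ of the source sequence and the codewords chosen earlier. Given a criterion $\cS_l$ for the distribution of $(\pi_l(\mathbf y),\mathbf z_l)$, it chooses as $\mathbf z_l^n$ the first codeword that is $\cS_l$-typical with its observation. If there is none, it takes the first codeword.

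\begin{thrm}[Markov covering lemma]\label{thm:many}
Suppose that $I_l<R_l<\infty$ for each $l$. For every $P_L$-criterion $\cW$ there are criteria $\cS_1,\dots,\cS_L$, finer than any prescribed ones, and a $P_0$-criterion $\cU$ such that
\[
\lim_{n\to\infty}\inf_{x_0^n\in\T{\cU}}\Pr\Big((x_0^n,\mathbf z_1^n,\dots,\mathbf z_L^n)\in\T{\cW}\Big)=1.
\]
The probability is over the codebooks.
\end{thrm}

\begin{IEEEproof}
Put $\cW_L:=\cW$ and proceed backwards. Given the $P_l$-criterion $\cW_l$, disintegrate the distribution of $(\pi_l(\mathbf y),\mathbf y)$ under $P_{l-1}$ as $\mu\kappa$. Apply Theorem~\ref{thm:main} with $\lambda=\lambda_l$, $\nu=\nu_l$, $\gamma<R_l-I_l$, and $\cW_l$ pulled back to $X_l\times Y_l\times Z_l$. This gives $\cS_l$ and $\cV_l$. Let $\cW_{l-1}$ be the pullback of $\cV_l$ along $y\mapsto(\pi_l(y),y)$. Finally put $\cU:=\cW_0$.

Condition on the first $l-1$ codebooks, and suppose that the source and the first $l-1$ chosen codewords are $\cW_{l-1}$-typical. By \eqref{eq:cover}, encoder $l$ finds no typical codeword with probability at most $\exp(-2^{n(R_l-I_l-\gamma)})$, for large $n$. Given that it finds one, its choice follows the selection kernel. By \eqref{eq:markov}, the enlarged tuple is then $\cW_l$-typical with probability tending to one, uniformly. A union bound over $l$ finishes the proof.
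\end{IEEEproof}

\begin{exam}
Let $X_0=X_1\times X_2$ and $L=2$, and let $\pi_l$ be the projection onto $X_l$. Then $P_2$ is the chain $\mathbf z_1-\mathbf x_1-\mathbf x_2-\mathbf z_2$ of Berger--Tung coding. Theorem~\ref{thm:many} makes the four sequences jointly typical for any finite list of integrable distortion functions and information densities. In~\cite[Section VII]{Jeon}, this step is handled for jointly Gaussian variables and functions of quadratic growth. The source may be any stationary ergodic process with one-letter distribution $P_0$, independent of the codebooks, since it then lies in $\T{\cU}$ with probability tending to one.
\end{exam}

\section{Some Remarks on the Choice of Criterion}
The lemmas of~\cite{Jeon} hold for all sufficiently fine criteria, whereas Theorem~\ref{thm:main} provides some arbitrarily fine criterion. We show that this difference is unavoidable. By Remark~\ref{rem:rate}, it follows that Jeon's formulation can fail even for the selection kernels. The example uses the familiar fact that a heavy-tailed sum deviates most cheaply through one large term.

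\begin{thrm}[Failure under arbitrarily fine criteria]\label{thm:counter}
There are $\mu,\kappa,\lambda$ with $I(\mathbf x;\mathbf z)<\infty$, and a $P$-criterion $\cW$, such that the following holds when $\nu$ is the $Z$-marginal of $\mu\lambda$. For every $\cS_0$ there is $\cS\le\cS_0$ such that, for every $\cV$, there are pairs $(x^n,y^n)\in\T{\cV}$, along a sequence of lengths $n\to\infty$, with
\[
\nu^n\big(\T{\cS}(x^n)\big)>0\quad\text{and}\quad\rho_{\cS}^{(n)}\Big(\T{\cW}(x^n,y^n)\Big|x^n\Big)\to0.
\]
\end{thrm}

\begin{IEEEproof}
\textbf{(The chain)} Let $p_k:=2^{-8^k}$ for $k\ge2$, let $p_1:=1-\sum_{k\ge2}p_k$, and let $\alpha_k:=(k+1)^{-2/3}$. Let $\mathbf x$ be uniform on $\{0,1\}$. Let $\mathbf z=(\mathbf e,\mathbf k)\in\{0,1\}\times\Z^+$, where $\mathbf e$ is the output of a binary symmetric channel with input $\mathbf x$ and crossover probability $1/4$, and $\mathbf k$ is independent of $(\mathbf x,\mathbf e)$ with distribution $(p_k)$. Let $\mathbf y=(\mathbf y(k))_{k\ge1}$ be independent of $(\mathbf x,\mathbf z)$ and consist of independent bits with $\Pr(\mathbf y(k)=1)=\alpha_k$. Put
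\[
g(x,y,(e,k)):=\alpha_k\,y(k)/p_k,\qquad\cW:=(\{g\};1;\emptyset).
\]
Since $\int g\,dP=\sum_k\alpha_k^2<3$, a triple on which $g$ has average above $4$ is not $\cW$-typical.

\textbf{(The criterion)} Let $\cS_0=(\sF;\epsilon;N)$. Every point of $X\times Z$ has positive mass, so $N=\emptyset$. Put $b_k:=\sum_{f\in\sF}\max_{x,e}|f(x,(e,k))|$, so that $\sum_kp_kb_k<\infty$. We can therefore choose integers $n_k\ge p_k^{-1/2}$ with
\[
b_k/n_k\to0,\qquad\sum_kp_kn_k<\infty.
\]
For large $k$ we have $n_k\le1/p_k$, and consequently, for large $k$,
\begin{equation}\label{eq:gaps}
n_l\le p_k^{-1/8}\quad(l<k),\qquad n_l\ge p_k^{-3}n_k\quad(l>k).
\end{equation}
Fix $\gamma\in(0,1/30)$ so small that changing the four probabilities of $(\mathbf x,\mathbf e)$ by at most $3\gamma$ each changes the mean of every $f\in\sF$ by at most $\epsilon/2$. Define
\[
\phi(x,(e,k)):=\Ind_{\{e=x\}},\qquad t(e,k):=2\gamma n_k,\qquad\tau:=\int t\,d\mu\lambda<\infty.
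\]
Obtain $\cS$ from $\cS_0$ by adding $\phi$ with tolerance $2\gamma$ and $\phi+t$ with tolerance $\gamma$.

\textbf{(One rare letter is forced)} Let $n=n_k$. Call $x^n$ \emph{balanced} if its fraction of zeros is within $\gamma$ of $1/2$. Write $z_j=(e_j,k_j)$. We claim that, uniformly over balanced $x^n$,
\begin{equation}\label{eq:forced}
\rho_{\cS}^{(n)}\big(k_j=k\text{ for some }j\,\big|\,x^n\big)\to1\qquad(k\to\infty).
\end{equation}
Under $\nu^n$, the count $A:=\sum_j\phi(x_j,z_j)$ is binomial with parameters $(n,1/2)$, and is independent of the $k_j$. Put $a:=\lceil(3/4-2\gamma)n\rceil$ and $\theta:=\Pr(A=a)$. Since $a\ge0.55n$, consecutive binomial probabilities beyond $a$ have ratio at most $9/11$. Hence
\[
\Pr(A\ge a+s)\le6\theta(9/11)^s\qquad(s\ge0).
\]

Condition on the event that $A=a$ and $k_1=k$, which has probability $\theta p_k$. The set of $j$ with $e_j=x_j$ is then a uniformly random subset of size $a$. With probability tending to one, the four frequencies of $(x_j,e_j)$ are within $3\gamma$ of their probabilities under $\mu\lambda$. The variables $k_2,\dots,k_n$ are still i.i.d.\ and independent of $e^n$, so the weak law of large numbers applies in each of the four classes. The first letter contributes at most $b_k/n\to0$ to the average of $f\in\sF$, and exactly $2\gamma$ to the average of $t$. So the conditions of $\cS_0$ hold with probability tending to one, and the average of $\phi+t$ tends in probability to $3/4+\tau$. The condition on $\phi$ holds because $A=a$. Thus, for large $k$,
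\begin{equation}\label{eq:lower}
\nu^n\big(\T{\cS}(x^n)\big)\ge\theta p_k/2.
\end{equation}

Now let $z^n\in\T{\cS}(x^n)$ have no $k_j$ equal to $k$. By \eqref{eq:gaps}, a single $k_j>k$ would make the average of $\phi+t$ too large. So all $k_j<k$. We also have $A\ge a$ and $A+\sum_jt(z_j)\ge(3/4+\tau-\gamma)n$. Hence one of the following holds:
\[
A\ge a+\frac{\gamma n}2-1,\qquad\text{or}\qquad A\ge a\ \text{ and }\ \sum_jt(z_j)\Ind_{\{k_j<k\}}\ge\Big(\tau+\frac\gamma2\Big)n.
\]
The terms of the last sum have mean at most $\tau$, and lie in $[0,2\gamma p_k^{-1/8}]$ by \eqref{eq:gaps}. By Hoeffding's inequality, the two events have total probability at most
\[
6\theta(9/11)^{\gamma n/2-1}+6\theta\exp\big(-np_k^{1/4}/8\big).
\]
Since $n\ge p_k^{-1/2}$, this is $o(\theta p_k)$. Together with \eqref{eq:lower}, this proves \eqref{eq:forced}.

\textbf{(The typical pairs)} Call a set $\Lambda\subseteq\Z^+$ \emph{thin} if $\sum_{k\in\Lambda}\alpha_k<\infty$. A finite union of thin sets is thin, and a thin set has infinite complement.

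Let $\cV=(\sG;\epsilon';N')$ be given. Refining it, we may assume that it forces $x^n$ to be balanced. Let $E:=\{\max_{f\in\sG}|f|\le M\}\setminus N'$, with $M$ so large that $\mu\kappa(E)>0$ and $|\E[f|E]-\E f|\le\epsilon'/3$ for all $f\in\sG$. Here expectations are under $\mu\kappa$. Put $B_k:=\{y(k)=1\}$. The standardized indicators of the $B_k$ are orthonormal, so Bessel's inequality gives
\[
\sum_k\alpha_k\big(\E[h|B_k]-\E h\big)^2\le\E h^2
\]
for every bounded $h$. Apply this to $\Ind_E$ and to $f\Ind_E$ for $f\in\sG$. For all $k$ outside a thin set, we obtain $\mu\kappa(E\cap B_k)>0$ and
\[
\big|\E[f|E\cap B_k]-\E f\big|\le2\epsilon'/3\qquad(f\in\sG).
\]
The test functions are bounded by $M$ on $E$. So for large such $k$, Chebyshev's inequality shows that $n_k$ independent samples from $\mu\kappa$ conditioned on $E\cap B_k$ are $\cV$-typical with positive probability. Hence, with $n=n_k$, there is $(x^n,y^n)\in\T{\cV}$ such that $y_j(k)=1$ for all $j$.

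The set of $k$ with $\alpha_k\le4p_kn_k$ is also thin. For each of the infinitely many remaining $k$, a single index $j$ with $k_j=k$ makes the average of $g$ at least $\alpha_k/(p_kn_k)>4$. The theorem follows from \eqref{eq:forced} and \eqref{eq:lower}.
\end{IEEEproof}

\section{Conclusion}
On standard Borel alphabets, a Markov lemma that uses only $2^{\epsilon n}$-domination of the encoder holds for the tame test functions and for no others. The joint typicality encoder does better. When the mutual information is finite, a suitably chosen and arbitrarily fine criterion gives the Markov lemma for any finite list of integrable test functions, with any finite number of encoders and at the usual covering rates. In general the criterion must be chosen with care, and the convergence is not exponential.

\appendix
We prove two standard estimates in the form used above. The first is a weak law of large numbers under uniform integrability on average; compare~\cite{Chandra}.

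\begin{alem}\label{lem:wlln}
Let $\Phi:[0,\infty)\to[0,\infty)$ satisfy $\Phi(t)\ge t$ and $\Phi(t)/t\to\infty$, and let $M,\epsilon>0$. There are numbers $\delta_n\to0$ such that any family of at most $n$ independent random variables $\xi_j$ with $\sum_j\E\Phi(|\xi_j|)\le Mn$ satisfies
\[
\Pr\Big(\Big|\sum_j(\xi_j-\E\xi_j)\Big|>\epsilon n\Big)\le\delta_n.
\]
\end{alem}

\begin{IEEEproof}
Split $\xi_j$ according to whether $|\xi_j|\le n^{1/4}$. Apply Chebyshev's inequality to the centered sum of the bounded parts, and Markov's inequality to the centered sum of the other parts. This gives the bound
\[
\delta_n:=\frac{4}{\epsilon^2\sqrt n}+\frac{4M}{\epsilon}\sup_{t>n^{1/4}}\frac{t}{\Phi(t)},
\]
which tends to zero.
\end{IEEEproof}

The second is a Berry--Esseen estimate of the kind used in sharp large deviations; compare~\cite{BahadurRao} and~\cite[Lemma 47]{PPV}.

\begin{alem}\label{lem:walk}
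Let $M,\sigma,\beta>0$ and $\Psi_n(s):=2^{-s}\Ind_{[0,2\beta n]}(s)$. There are constants $C,n_0$ with the following property. Let $n\ge n_0$, and let $\xi_1,\dots,\xi_n$ be independent and centered, with $\E|\xi_j|^3\le M$ and $\sum_j\E\xi_j^2\ge\sigma^2n$. Then $\E\Psi_n(\sum_j\xi_j)>0$, and $\{1,\dots,n\}$ has a partition $J_1,J_2$ such that
\[
\sup_{t\in\R}\E\Psi_n\Big(t+\sum_{j\in J_s}\xi_j\Big)\le C\,\E\Psi_n\Big(\sum_{j=1}^n\xi_j\Big),\qquad s=1,2.
\]
\end{alem}

\begin{IEEEproof}
All constants below depend only on $M,\sigma,\beta$. Each variance is at most $M^{2/3}$. Let $J_1$ be the shortest initial segment whose variances add up to at least $\sigma^2n/3$. For large $n$, the variances in its complement $J_2$ also add up to at least $\sigma^2n/3$.

The Berry--Esseen theorem~\cite[Section XVI.5]{Feller} says that the distribution function of $\sum_{j\in J}\xi_j$ differs from that of the centered normal distribution with the same variance by at most an absolute constant times $\sum_{j\in J}\E|\xi_j|^3/(\sum_{j\in J}\E\xi_j^2)^{3/2}$. For $J=J_1$, $J_2$ and $\{1,\dots,n\}$, this is at most $C_1/\sqrt n$.

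It follows that $\sum_{j\in J_s}\xi_j$ lies in any given unit interval with probability at most $C_2/\sqrt n$. Summing over unit intervals gives
\[
\E\Psi_n\Big(t+\sum_{j\in J_s}\xi_j\Big)\le\frac{2C_2}{\sqrt n}.
\]
On the other hand, for $A>0$,
\[
\Pr\Big(0<\sum_{j=1}^n\xi_j\le A\Big)\ge\frac{A\,e^{-A^2/(2\sigma^2n)}}{\sqrt{2\pi M^{2/3}n}}-\frac{2C_1}{\sqrt n}.
\]
For a large fixed $A$ and all large $n$, the right side is at least $1/\sqrt n$, and $A\le2\beta n$. Then $\E\Psi_n(\sum_j\xi_j)\ge2^{-A}/\sqrt n$. Take $C:=2^{A+1}C_2$.
\end{IEEEproof}

\end{document}
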